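# CONSISTENTLY LEARNED INTERACTIONS CAN HAVE NO EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned force should reproduce the equilibrium of the field theory it represents. Weight decay can prevent this even as prediction error vanishes. We determine the function learned by a one-hidden-layer ReLU network trained on the Wick-ordered gradient of a positive quartic potential in two dimensions. For every consistent penalty that is a power of the field variance, outside a discrete set of exponents, the answer is governed by a scalar spline that does not depend on the potential. The large-field slope of the learned force is a negative multiple of the Wick counterterm. Consequently, the learned Langevin dynamics has an equilibrium if the quartic is strictly subharmonic, and diverges almost surely if it is not subharmonic. Divergence persists when prediction error decays faster than any prescribed inverse power of the variance. For $O(d)$-symmetric quartics, the learned equilibrium converges in total variation to the $\Phi^4_2$ measure. For gradient networks, one continuum-null term restores this convergence for every positive quartic. In one channel, near the consistency threshold, networks of every depth learn the same linear function minus a sign function. This yields the exact realization cost and the learned coupling at the threshold itself.

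## 1 INTRODUCTION

Forces are learned in order to be simulated. Anonymous (2027) proves that a depth-$L$ ReLU network recovers the Wick cubic of the two-dimensional Gaussian free field precisely when $\lambda C^{3/L}\to0$. Here $\lambda$ is the weight decay and $C$ is the field variance at the cutoff. Recovery there means vanishing smoothed prediction error on free fields. The cubic matters because it is the drift of the $\Phi^4_2$ theory. We ask whether the recovered network, used as a drift, produces that theory.

Consistency cannot settle this question. It fixes only the first four Hermite components of the rescaled force, whereas the equilibrium depends on all of them. The penalty chooses the others, and we compute its choice. In the simplest regime, a network trained on $x^3-3Cx$ learns

$$f(x)\approx 6Cx-3\sqrt{2\pi}\,C^{3/2}\operatorname{sgn}x. \tag{1}$$

This is the force of the double-parabola potential $3C(|x|-\sqrt{\pi C/2})^2$. It is not close to the cubic, but its equilibrium does converge to $\Phi^4_2$.

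With several channels the outcome can be different. Write the Wick counterterm of a quartic potential $p$ as $-3CMx$. We show that a shallow network learns

$$f(x)=C\,(\sigma M+o(1))\,x+O(C^{3/2}),\qquad \sigma>0, \tag{2}$$

uniformly in $x$. Since $\Delta p(z)=3z^\top Mz$, stability of the learned model depends on the sign of $\Delta p$, while stability of the target depends on the sign of $p$. These signs can differ:

$$p(z)=(4z_1^2-z_2^2)^2+z_1^2z_2^2,\qquad \Delta p(z)=178z_1^2-2z_2^2. \tag{3}$$

This potential defines a stable field theory, yet its consistently learned dynamics has no invariant probability measure.

Section 3 defines the problem and Section 4 identifies the learned force. Section 5 gives the consequences for equilibria and a correction, and Section 6 treats depth. Appendices A–D contain the proofs.

## 2 RELATED WORK

We use the field model, risk and penalty of Anonymous (2027). That paper determines the scalar ReLU cost up to constants and proves inconsistency at the threshold. Its recovery function is the case $t=1$ of the family in our Appendix D, and its shallow zero-predictor certificate already contains the constant $6\sqrt{2\pi}$. It does not identify the learned function or study its equilibrium.

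The measure formulation of shallow networks follows Bach (2017). Savarese et al. (2019), Ongie et al. (2020) and, with penalized biases, Boursier & Flammarion (2023) characterize the cost of a given function. The last work also describes univariate minimum-norm interpolants. ReLU networks are known to extrapolate linearly (Xu et al., 2021); we compute the slope that weight decay selects. Fu et al. (2023) observe that accurate forces can give unstable simulations. Ananth & Yue (2026) study this failure as the number of degrees of freedom grows, and consider confining terms as a remedy. Our result is an algebraic criterion for failure of the exact regularized population optimum.

Different microscopic nonlinearities can share a continuum limit, a phenomenon called weak universality (Hairer & Quastel, 2018; Hairer & Xu, 2019). Sun, Tzvetkov & Xu (2022) identify positivity of the Gaussian-averaged potential as the criterion for convergence of Gibbs measures, for polynomial potentials and fractional fields. Lemma C.1 adapts their criterion to our setting by Nelson's method (Simon, 1974). The positivity proof in Lemma 4.1 adapts the classical Posse–Markov–Stieltjes argument (Freud, 1971) to a signed quadrature.

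## 3 A LEARNING PROBLEM WITH A TARGET EQUILIBRIUM

### 3.1 Fields, forces, and dynamics

Give $\mathbb T^2$ its normalized measure. Let $X=(X_1,\dots,X_d)$ be independent Gaussian free fields with covariance $(1-\Delta_x)^{-1}$ and joint law $\mathbb P$. Set

$$T_\varepsilon=e^{\varepsilon^2\Delta_x/2},\quad X_\varepsilon=T_\varepsilon X,\quad C=\mathbb E X_{\varepsilon,1}(x)^2\asymp\log(1/\varepsilon),\quad S=e^{\Delta_x}.$$

Limits are taken as $\varepsilon\downarrow0$. The letter $K$ denotes positive constants independent of $\varepsilon$. We write $\gamma$ for the standard Gaussian law, $Z\sim\gamma$, and $\phi$ for its scalar density.

Fix a symmetric fourth-order tensor $A$ such that $p(z)=\frac14\langle A,z^{\otimes4}\rangle>0$ for $z\ne0$. With $M_{ij}=\sum_lA_{ijll}$,

$$\Delta p(z)=3z^\top Mz,\qquad {:}\nabla p(x){:}_C=\nabla p(x)-3CMx.$$

The target is the $L^2$ limit $Y=\lim S{:}\nabla p(X_\varepsilon){:}_C$. A force $f:\mathbb R^d\to\mathbb R^d$ has *risk* and *profile*

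$$\mathcal R_\varepsilon(f)=\tfrac12\mathbb E\|Sf(X_\varepsilon)-Y\|_{L^2}^2,\qquad \psi(z)=C^{-3/2}f(\sqrt C z).$$

Its Langevin dynamics, driven by a cylindrical Wiener process $W$, is

$$d\Phi=[(\Delta_x-1)\Phi-T_\varepsilon f(T_\varepsilon\Phi)]\,dt+\sqrt2\,dW. \tag{4}$$

This equation is globally well posed in $H^{-1}$ when $f$ is Lipschitz. For $f=\nabla V$, the Gibbs measure and the target $\Phi^4_2$ measure are

$$d\mathbb Q_{\varepsilon,f}\propto e^{-\int V(X_\varepsilon)}d\mathbb P,\qquad d\mathbb Q_p\propto e^{-\int{:}p(X){:}}d\mathbb P.$$

### 3.2 The learned force

Consider networks of unrestricted finite width,

$$f_\theta(x)=c+\sum_ja_j(u_j\cdot x+b_j)_+,\qquad a_j,u_j,c\in\mathbb R^d.$$

The objective is $J_\varepsilon=\mathcal R_\varepsilon(f_\theta)+\frac\lambda2P(\theta)$, where $\lambda=\lambda_\varepsilon>0$ and $P$ sums the squares of all parameters. We treat two classes together. The *free* class has no constraint. In the *conservative* class, $a_j$ and $u_j$ are parallel, so $f_\theta$ is a gradient.

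**Proposition 3.1 (A unique learned force).** *Fix either class, $\varepsilon$ and $\lambda$. There is a Lipschitz function $f_\varepsilon$ such that every minimizing sequence satisfies*

$$\sup_x\frac{|f_\theta(x)-f_\varepsilon(x)|}{1+|x|}\longrightarrow0.$$

*This function is equivariant under every orthogonal symmetry of $p$. In particular, it is odd.*

## 4 WHAT A CONSISTENT NETWORK LEARNS

### 4.1 A family of universal splines

Let $\chi$ be the chi-squared law with three degrees of freedom, so that $\int g\,d\chi=\mathbb E[Z^2g(Z^2)]$. For an integer $k\ge0$, minimize over signed measures on $[0,\infty)$:

$$N_k=\min\Big\{\int e^{s/2}\,d|w|:\ \int s^i\,dw=\int s^i\,d\chi\ \text{ for }0\le i\le k\Big\}. \tag{5}$$

**Lemma 4.1 (Positivity of the optimal quadrature).** *Problem (5) has a unique minimizer $w=\sum_jw_j\delta_{t_j^2}$, with at most $k+1$ atoms. Every entire function $g$ with positive Taylor coefficients satisfies $\int g\,dw>0$.*

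For $0<t<\infty$, let $\tau_t(y)=\max\{-1,\min\{1,y/t\}\}$. Put $\tau_0=\operatorname{sgn}$ and $\tau_\infty=0$. With $g_0(s)=\sum_{i\ge0}s^i/(2i+1)!!$ and $t_j\ge0$, define

$$\psi_k(y)=\sigma_ky-\sum_j\frac{3w_j}{\phi(t_j)}\tau_{t_j}(y),\qquad \sigma_k=6\int g_0\,dw>0. \tag{6}$$

For $k=0$ we have $w=\delta_0$ and $\psi_0(y)=6y-3\sqrt{2\pi}\operatorname{sgn}y$, the profile of (1).

### 4.2 The exact limiting force

Put $\eta=\lambda C^{3/2}$. A schedule lies in *window $k$* if

$$\eta C^{2k}\to0,\qquad \eta C^{2k+2}\to\infty.$$

Every schedule $\lambda=C^{-r}$ with $r>3/2$ lies in a window, unless $r-3/2$ is an even integer.

Let $\mathcal D$ be the set of all pairs $(a,v)$ of unit vectors for the free class, and the subset $a=\pm v$ for the conservative class. The corresponding tensor nuclear norm (cf. Friedland & Lim, 2018) is

$$\|A\|_*=\min\Big\{\rho(\mathcal D):\ \rho\ge0,\ \int a\otimes v^{\otimes3}\,d\rho=A\Big\}.$$

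We call a minimizing measure $\rho$ an *optimal decomposition*.

**Theorem 4.2 (Selection of the force).** *For either class and every schedule in window $k$:*

1. *$\inf J_\varepsilon=(6\sqrt{2\pi}N_k\|A\|_*+o(1))\,\eta$ and $\mathcal R_\varepsilon(f_\varepsilon)=o(\eta)$.*
2. *There are matrices $B_\varepsilon$ such that*

$$\boxed{\sup_x|f_\varepsilon(x)-CB_\varepsilon x|\le KC^{3/2},\qquad B_\varepsilon\longrightarrow\sigma_kM.} \tag{7}$$

3. *Every sequence of cutoffs tending to zero has a subsequence along which the profiles converge in $L^2(\gamma)$ to*

$$\sigma_kMz-\sum_j\frac{3w_j}{\phi(t_j)}\int a\,\tau_{t_j}(v\cdot z)\,d\rho_j, \tag{8}$$

*where each $\rho_j$ is an optimal decomposition. For $d=1$ and $p=z^4/4$, the profiles converge to $\psi_k$.*

In window $k$, the risk enforces the Hermite components through order $2k+3$ and the penalty selects the rest. The selection problem factors into (5) and a tensor decomposition. That decomposition need not be unique, but every choice has the same contraction $M$, and hence the same slope.

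## 5 SUBHARMONICITY CONTROLS THE LEARNED EQUILIBRIUM

### 5.1 Existence and divergence

**Theorem 5.1 (Stability law).** *Fix either class and any window, and use $f=f_\varepsilon$ in (4). For all sufficiently small $\varepsilon$:*

1. *If $\Delta p(z)<0$ for some $z$, then $|\int\Phi_t|$ diverges exponentially as $t\to\infty$, almost surely and from every initial condition. No invariant probability measure exists.*
2. *If $\Delta p(z)>0$ for every $z\ne0$, an invariant probability measure exists.*

For the potential (3), window $k$ gives risk $o(C^{-2k})$ and divergent dynamics, however large $k$ is. Theorems 4.2 and 5.1 also hold, with the same proofs, for odd finite networks satisfying $J_\varepsilon\le(1+o(1))\inf J_\varepsilon$.

### 5.2 Recovery of the field theory

**Theorem 5.2 (Correct equilibria).** *The force $f_\varepsilon$ is a gradient and $\mathbb Q_{\varepsilon,f_\varepsilon}\to\mathbb Q_p$ in total variation in each of the following cases:*

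1. *$p$ is a multiple of $|z|^4$, for either class and any window. This includes every scalar quartic.*
2. *$p$ is a sum of fourth powers of linear forms, for the conservative class in window $0$.*

For other potentials, the equilibrium can be repaired by a continuum-null term, meaning one whose smoothed output vanishes under refinement.

**Theorem 5.3 (A continuum-null correction).** *Fix any positive quartic $p$, the conservative class, and a schedule in window $k$. For every sufficiently large constant $\Gamma$, the force*

$$\widetilde f_\varepsilon(x)=f_\varepsilon(x)+\Gamma C^{-k-1}\nabla\,{:}|x|^{2k+6}{:}_C$$

*has risk $o(\eta)$, and $\mathbb Q_{\varepsilon,\widetilde f_\varepsilon}\to\mathbb Q_p$ in total variation.*

## 6 EVERY DEPTH SELECTS THE SAME SIGN FUNCTION

Take $d=1$ and $p=z^4/4$. Now let $f_\theta$ have $L\ge2$ affine layers of arbitrary finite widths, with $P=\sum_{j=1}^L(\|W_j\|_{\mathrm F}^2+|b_j|^2)$. Define

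$$\eta_L=\lambda C^{3/L},\qquad \Lambda_L(a)=L\big(6\sqrt{2\pi}\,|a|\big)^{2/L},\qquad A_0=\mathbb E\|Y\|^2.$$

**Theorem 6.1 (Exact cost, critical coupling, and equilibrium).**

1. *Every sequence with $Sf_\theta(X_\varepsilon)\to aY$ in $L^2$ has $\liminf P/C^{3/L}\ge\Lambda_L(a)$. Some sequence attains this limit.*
2. *Suppose $\eta_L\to\kappa\in(0,\infty)$ and $J_\varepsilon-\inf J_\varepsilon\to0$. Every subsequence of predictions has a further subsequence converging to $aY$, where $a$ minimizes $A_0(a-1)^2+\kappa\Lambda_L(a)$.*
3. *Suppose $\eta_L\to0$, $\eta_LC^2\to\infty$ and $J_\varepsilon\le(1+o(1))\inf J_\varepsilon$. Then the profiles converge to $\psi_0$ in $L^2(\gamma)$, and $\mathbb Q_{\varepsilon,f_\theta}\to\mathbb Q_p$ in total variation.*

At depth two, the critical coupling is $(1-6\sqrt{2\pi}\kappa/A_0)_+$. For $L\ge3$, it decreases from $1$ to $(L-2)/(L-1)$ as $\kappa$ grows and then jumps to zero.

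## 7 DISCUSSION AND CONCLUSION

Weight decay determines the components of a force that continuum prediction error does not see, and those components decide whether the learned theory has an equilibrium. For shallow ReLU networks, the relevant property of the quartic is subharmonicity.

The results concern population optima, not training algorithms. They do not cover the boundaries between windows, penalties smaller than every power of $C$, singular positive semidefinite $M$, or deep networks with several channels. For strictly subharmonic potentials outside Theorem 5.2, we prove that an equilibrium exists but do not identify its limit. We also do not estimate when the divergence in Theorem 5.1 begins; at fine cutoffs it may be preceded by a long metastable period.

## A RISK AND NEURAL REALIZATION

Define the Hermite tensors $\widehat\psi_n=\nabla_m^n\mathbb E\psi(Z+m)|_{m=0}$. They satisfy $\|\psi\|_{L^2(\gamma)}^2=\sum_n\|\widehat\psi_n\|_{\mathrm F}^2/n!$. Let $G$ and $h$ be the kernels of $(1-\Delta_x)^{-1}$ and $S^2$. Put

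$$G_\varepsilon=T_\varepsilon^2G,\qquad \omega_n=C^{3-n}\int hG_\varepsilon^n.$$

**Lemma A.1 (Risk of a profile).** *The weights $\omega_n$ are positive and nonincreasing in $n$, and $\omega_n\asymp C^{3-n}$ for each fixed $n$. The risk is strictly convex. Uniformly over profiles in $L^2(\gamma)$,*

$$\sqrt{2\mathcal R_\varepsilon(f)}=\Big(\sum_n\frac{\omega_n}{n!}\|\widehat\psi_n-6A\mathbf 1_{n=3}\|_{\mathrm F}^2\Big)^{1/2}+O(\varepsilon^{1/4}).$$

*Proof.* Heat kernels are positive, so $h>0$ and $0<G_\varepsilon\le C$. Hausdorff–Young gives $G\in L^n$ for every finite $n$, and hence $G_\varepsilon\to G$ in $L^n$. This proves the claims about $\omega_n$.

Mehler's formula gives $\mathbb E\|Sf(X_\varepsilon)\|^2=\sum_n\omega_n\|\widehat\psi_n\|_{\mathrm F}^2/n!$, which implies strict convexity. The only nonzero Hermite tensor of the profile of ${:}\nabla p{:}_C$ is $6A$, at order three. The squared error of that force is

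$$6\|A\|_{\mathrm F}^2\int h\,[G_\varepsilon^3-2(T_\varepsilon G)^3+G^3].$$

The three kernels are bounded in $L^4$. They are within $O(\varepsilon^{1/2})$ of each other in $L^2$, by Parseval and $1-e^{-x}\le x^{1/4}$. The squared error is therefore $O(\varepsilon^{1/2})$, and the triangle inequality completes the proof. □

*Proof of Proposition 3.1.* Let $\mu$ be a finite positive measure on the compact set $\mathcal D\times\{(\alpha,\beta):\alpha^2+\beta^2=1,\ \alpha\ge0\}$. Assign the cost $2\|\mu\|+|c|^2$ to

$$f(x)=c+\int a\,(\alpha v\cdot x-\beta)_+\,d\mu. \tag{A.1}$$

By the arithmetic–geometric mean inequality, every network has this form with cost at most $P$. Conversely, balancing the weights realizes each finitely supported $\mu$ with $P$ equal to its cost.

After division by $1+|x|$, the integrands are bounded and Lipschitz in the parameters, uniformly in $x$. Weak convergence of measures thus implies convergence in the stated norm, and convergence of the risk. It follows that the relaxed problem has the same infimum, that this infimum is attained, and that minimizing sequences accumulate only at relaxed minimizers.

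The cost is convex and the risk is strictly convex in $f$, so the minimizing function is unique. If an orthogonal matrix $O$ preserves $p$, then $f\mapsto O^\top f(O\,\cdot)$ preserves the class and the objective. Uniqueness gives equivariance. □

## B THE MOMENT PROBLEM AND THE SELECTED FORCE

### B.1 The optimal quadrature

*Proof of Lemma 4.1. Duality.* Consider the functional $qe^{-s/2}\mapsto\int q\,d\chi$, defined for $\deg q\le k$, on a subspace of $C_0[0,\infty)$. By Hahn–Banach and the Riesz representation theorem, its norm is $N_k$ and (5) has a minimizer. By finite dimensionality there is a polynomial $q_*$ of degree at most $k$ with

$$|q_*(s)|\le e^{s/2}\quad(s\ge0),\qquad \int q_*\,d\chi=N_k\ge1. \tag{B.1}$$

For any minimizer, $\int q_*\,dw=\int e^{s/2}d|w|$. Its positive and negative parts $w^\pm$ are therefore carried by $\{q_*=\pm e^{s/2}\}$.

Call $\{s\ge0:|q_*(s)|=e^{s/2}\}$ the *contact set*. Each nonzero contact point is a root of the nonzero polynomial $q_*-2q_*'$. There are thus at most $k+1$ contact points, and the moment conditions determine the weights on them. This proves uniqueness. For $k=0$ we have $q_*=1$ and $w=\delta_0$, so the lemma holds. Assume $k\ge1$.

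*Location of the negative part.* List the atoms of $w^+$ as $x_1\le\dots\le x_n$, counting each nonzero atom twice and an atom at zero once. The polynomial $\prod_i(s-x_i)$ is nonnegative on $[0,\infty)$. Its $\chi$-integral is positive and its $w$-integral is nonpositive. Hence $n\ge k+1$.

The function $e^{s/2}-q_*$ vanishes at the $x_i$ with these multiplicities, and its derivative of order $k+1$ is positive. Rolle's theorem gives $n\le k+1$.

Thus $n=k+1$, $x_k=x_{k+1}$, and $q_*$ is the Hermite interpolant of $e^{s/2}$ at these nodes. All coefficients in its Newton expansion are positive divided differences, so $q_*>0$ on $[x_k,\infty)$. Consequently $w^-$ is carried by $[0,x_k)$.

*Positivity.* Let $q_g$, of degree at most $k-1$, interpolate $g$ at $x_1,\dots,x_k$. The interpolation remainder satisfies

$$g(s)-q_g(s)=g[x_1,\dots,x_k,s]\prod_{i\le k}(s-x_i)\le0\qquad(0\le s\le x_k),$$

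with equality on the support of $w^+$. Therefore $q_g>0$ on $[0,x_k]$. Its Newton expansion gives $q_g>0$ on $[x_k,\infty)$ as well. We conclude that

$$\int g\,dw\ge\int q_g\,dw=\int q_g\,d\chi>0.\qquad\square$$

### B.2 Proof of Theorem 4.2

Let $H_n$ be the probabilists' Hermite polynomials and put $\ell_i(t^2)=H_{2i+1}(t)/t$. The polynomial $\ell_i$ has degree $i$, and $\int\ell_i\,d\chi=\mathbb E[ZH_{2i+1}(Z)]=\mathbf 1_{i=0}$. Gaussian integration by parts gives, for $0\le t<\infty$,

$$\mathbb E[\tau_tH_1]=2\phi(t)g_0(t^2),\qquad \mathbb E[\tau_tH_{2i+3}]=-2\phi(t)\ell_i(t^2). \tag{B.2}$$

A ridge function $a\,g(v\cdot z)$ has Hermite tensors $\mathbb E[gH_n]\,a\otimes v^{\otimes n}$. Write $D=3\sqrt{2\pi}N_k\|A\|_*$.

*Upper bound.* Enlarge the support of $w$ to $k+1$ nodes, shift them by $\delta>0$, and solve the moment conditions on the shifted nodes. The resulting measure $w^\delta$ satisfies $\int e^{s/2}d|w^\delta|\to N_k$ as $\delta\to0$. Define $\psi^\delta$ from $w^\delta$ by the formulas in (6).

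Choose a finitely supported optimal decomposition $\rho$, and use the profile $\int a\,\psi^\delta(v\cdot z)\,d\rho$. By (B.2) and oddness, its Hermite tensors equal those of the target through order $2k+4$. For fixed $\delta$, Lemma A.1 bounds its risk by $O(C^{-2k-2})=o(\eta)$.

To realize this profile, use

$$-\tau_t(y)=\frac{(y-t)_+-(-y-t)_+-y}{t}. \tag{B.3}$$

In (A.1), the term $C^{3/2}t^{-1}a(\pm v\cdot x/\sqrt C-t)_+$ has mass $(1+o(1))C^{3/2}$. The linear terms have total mass $O(C)$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives

$$\inf J_\varepsilon\le(2D+o(1))\,\eta. \tag{B.4}$$

*Compactness.* The odd part of $(y-\beta)_+$ is $\frac12[y-\beta\tau_{|\beta|}(y)]$. Since $f_\varepsilon$ is odd, taking odd parts in (A.1) expresses its profile as

$$\psi_\varepsilon(z)=B_\varepsilon z-\int a\,\tau_t(v\cdot z)\,d\nu_\varepsilon,\qquad J_\varepsilon\ge\mathcal R_\varepsilon(f_\varepsilon)+2\eta\|\nu_\varepsilon\|. \tag{B.5}$$

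Here $\nu_\varepsilon$ is the image of $|\beta|\mu/(2C^{3/2})$ under $(a,v,\alpha,\beta)\mapsto(a\operatorname{sgn}\beta,\ v,\ |\beta|/(\alpha\sqrt C))$. It is a positive measure on the compact set $\mathcal D\times[0,\infty]$.

By (B.4), $\limsup\|\nu_\varepsilon\|\le D$ and the risk is $O(\eta)=o(C^{-2k})$. Lemma A.1 then shows that the Hermite tensors through order $2k+3$ converge to those of the target.

Pass to a subsequence with $\nu_\varepsilon\to\nu$ weakly. The map $(a,v,t)\mapsto a\tau_t(v\cdot z)$ is continuous into $L^2(\gamma)$, so the integral in (B.5) converges there. The first Hermite tensor of $\psi_\varepsilon$ tends to zero, so $B_\varepsilon$ also converges, to some $B$.

Put $s=t^2$ and $\widetilde\nu=\phi(t)\nu/3$, restricted to $t<\infty$. By (B.2),

$$B=6\int g_0(s)\,a\otimes v\,d\widetilde\nu,\qquad \int\ell_i(s)\,a\otimes v^{\otimes(2i+3)}\,d\widetilde\nu=A\mathbf 1_{i=0}\quad(i\le k).$$

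Contract $i$ pairs of $v$-indices in the second identity. Since the $\ell_i$ span the polynomials of degree at most $k$,

$$\int q(s)\,a\otimes v^{\otimes3}\,d\widetilde\nu=A\int q\,d\chi\qquad(\deg q\le k). \tag{B.6}$$

*A product certificate.* Choose a linear functional $\mathcal L$ with $\mathcal L(A)=\|A\|_*$ and $|\mathcal L(a\otimes v^{\otimes3})|\le1$ on $\mathcal D$. By (B.1) and (B.6),

$$N_k\|A\|_*=\int q_*(s)\,\mathcal L(a\otimes v^{\otimes3})\,d\widetilde\nu\le\int e^{s/2}\,d\widetilde\nu\le\frac{\|\nu\|}{3\sqrt{2\pi}}\le N_k\|A\|_*.$$

All these inequalities are equalities. In particular $\|\nu\|=D$ for every subsequential limit. Together with (B.4) and (B.5), this proves part 1.

Equality also shows that $\nu$ has no mass at $t=\infty$ and that $s$ lies in the contact set $\{s_j\}$, $\nu$-almost everywhere. Set $w_j=0$ at contact points that are not atoms of $w$. Applying (B.6) to the Lagrange polynomials of the contact set yields

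$$\int_{s=s_j}a\otimes v^{\otimes3}\,d\widetilde\nu=w_jA. \tag{B.7}$$

One further contraction gives $B=6\sum_jg_0(s_j)w_jM=\sigma_kM$. With (B.5) and $|\tau_t|\le1$, this proves part 2.

Finally, (B.7) implies $\widetilde\nu(s=s_j)\ge|w_j|\|A\|_*$. Multiplying by $e^{s_j/2}$ and summing shows that equality holds for each $j$. After replacing $a$ by $a\operatorname{sgn}w_j$, each nonzero slice is therefore $|w_j|$ times an optimal decomposition. This gives (8). □

## C EQUILIBRIA

### C.1 Proof of Theorem 5.1

*Divergence.* In the first case, $M$ has a negative eigenvalue. By (7) and $\sigma_k>0$, the matrix $-(I+CB_\varepsilon)$ has an eigenvalue $\alpha$ with $\operatorname{Re}\alpha>0$ for small $\varepsilon$. Fix such a cutoff and a corresponding left eigenvector $\xi\in\mathbb C^d$.

The operator $T_\varepsilon$ preserves spatial means. Thus $\zeta_t=\xi^\top\int\Phi_t$ satisfies

$$d\zeta_t=(\alpha\zeta_t+r_t)\,dt+\sqrt2\,\xi^\top d\beta_t,$$

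where $\beta$ is a standard Brownian motion and $|r_t|\le K_\varepsilon$ deterministically. Hence $e^{-\alpha t}\zeta_t$ converges almost surely to a limit $\zeta_\infty$, and

$$e^{\alpha t}\zeta_\infty=\zeta_t+\int_t^\infty e^{\alpha(t-s)}r_s\,ds+\mathcal G_t,\qquad \mathcal G_t=\sqrt2\int_t^\infty e^{\alpha(t-s)}\xi^\top d\beta_s.$$

The Gaussian variable $\mathcal G_t$ has positive variance, is independent of the past $\mathcal F_t$, and has a law that does not depend on $t$. Therefore

$$\Pr(\zeta_\infty=0\mid\mathcal F_t)\le\sup_{z\in\mathbb C}\Pr\big(|z+\mathcal G_0|\le K_\varepsilon/\operatorname{Re}\alpha\big)<1.$$

By Lévy's zero–one law, $\zeta_\infty\ne0$ almost surely. This proves exponential divergence and excludes a stationary solution.

*Existence.* In the second case, $B_\varepsilon$ eventually has positive definite symmetric part. The semigroup generated by $\Delta_x-1-CT_\varepsilon^2B_\varepsilon$ then contracts Fourier mode $n$ at rate at least $1+|n|^2$. The remaining drift is bounded in $L^2$.

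The mild formula gives $\sup_t\mathbb E\|\Phi_t\|_{H^{-1/2}}^2<\infty$ for $\Phi_0=0$. The dynamics is Feller on $H^{-1}$, into which $H^{-1/2}$ embeds compactly. The Krylov–Bogoliubov theorem supplies an invariant probability measure. □

### C.2 A convergence criterion

**Lemma C.1.** *Let continuous forces with vanishing risk have profiles $\psi_\varepsilon=\nabla U_\varepsilon$, normalized by $\mathbb EU_\varepsilon(Z)=0$. Suppose that $\psi_\varepsilon\to\psi$ in $L^2(\gamma)$ and, for a fixed $q\ge1$,*

$$|\psi_\varepsilon(z)|\le K(1+|z|)^q,\qquad U_\varepsilon(z)\ge|z|^2/K-K.$$

*Define $\overline U$ by $\overline U(0)=0$ and $\nabla\overline U(m)=\mathbb E\psi(Z+m)$. If $\overline U(m)>0$ for all $m\ne0$, then the Gibbs measures converge to $\mathbb Q_p$ in total variation.*

*Proof.* The functions $U_\varepsilon$ converge in $L^2(\gamma)$ by the Poincaré inequality. They are locally equi-Lipschitz and have uniform polynomial growth. Hence

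$$U_\varepsilon(m,\delta):=\mathbb EU_\varepsilon(m+\sqrt{1-\delta}\,Z)\longrightarrow\overline U(m)$$

locally uniformly as $\varepsilon,\delta\to0$.

Let $p_\varepsilon$ be the degree-four Taylor polynomial at zero of $x\mapsto C^2U_\varepsilon(x/\sqrt C,0)$. Its coefficient of degree $n+1$ is $C^{(3-n)/2}\widehat\psi_{\varepsilon,n}/(n+1)!$. Lemma A.1 gives $p_\varepsilon\to p$ coefficientwise.

Let $\Xi$ be the projection of $X_\varepsilon$ onto frequencies at most $N=C^{2q+5}$. Its channel variance $c$ satisfies $1\le c\le K\log C$. We compare three energies:

$$\mathcal E=C^2\!\int U_\varepsilon\Big(\frac{X_\varepsilon}{\sqrt C}\Big),\qquad \mathcal E'=\mathbb E[\mathcal E\mid\Xi]=C^2\!\int U_\varepsilon\Big(\frac{\Xi}{\sqrt C},\frac cC\Big),\qquad \mathcal E''=\int{:}p_\varepsilon(\Xi){:}_c.$$

*High frequencies.* For functions of independent standard Gaussians and $r\ge2$, one has $\|F-\mathbb EF\|_r\le K\sqrt r\,\||\nabla F|\|_r$ (Pisier, 1986). Apply this conditionally on $\Xi$. The gradient of $\mathcal E$ in the remaining standard Gaussian coordinates has norm at most $N^{-1}C^{3/2}\|\psi_\varepsilon(X_\varepsilon/\sqrt C)\|_{L^2}$. Hence

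$$\|\mathcal E-\mathcal E'\|_r\le Kr^{(q+1)/2}C^{3/2}/N.$$

Markov's inequality with $r=C^3$ gives, for small $\varepsilon$,

$$\mathbb P(|\mathcal E-\mathcal E'|>1)\le e^{-C^3}. \tag{C.1}$$

*High Hermite orders.* Remove the Hermite components of order at most four from $U_\varepsilon$, and let $R(m,\delta)$ be the same Gaussian average of the remainder. On $|m|\le1$, $0\le\delta\le\frac12$, each derivative of $R$ is bounded uniformly in $\varepsilon$. Moreover, $\partial_\delta R=-\frac12\Delta_mR$, and all $m$-derivatives through order four vanish at $(0,0)$.

Taylor's theorem in $(m,\sqrt\delta)$ therefore gives $|R|\le K(|m|+\sqrt\delta)^5$ on this set. Using polynomial growth for $|m|>1$, we obtain

$$\big|C^2U_\varepsilon(x/\sqrt C,c/C)-{:}p_\varepsilon(x){:}_c\big|\le KC^{-1/2}(|x|+\sqrt c)^5(1+|x|/\sqrt C)^q. \tag{C.2}$$

Thus $\|\mathcal E'-\mathcal E''\|_r\le Kr^{(q+5)/2}C^{-1/4}$. Taking $r=C^b$ with $b=1/(4q+20)$ gives

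$$\mathbb P(|\mathcal E'-\mathcal E''|>1)\le e^{-C^b}. \tag{C.3}$$

*Deterministic lower bounds.* By assumption, $\mathcal E\ge-KC^2$. We claim that $\mathcal E'\ge-Kc^2$. Positivity of $p$ gives ${:}p_\varepsilon(x){:}_c\ge|x|^4/K-Kc^2$. For a small fixed $m_0$, this absorbs the error (C.2) on $|x|\le m_0\sqrt C$. For $|m|\ge m_0$, local uniform convergence to $\overline U$ and coercivity make $U_\varepsilon(m,c/C)$ positive. This proves the claim.

*Uniform integrability.* Nelson's estimate applies to $\mathcal E''$ uniformly in $\varepsilon$. Indeed, its conditional expectation given frequencies at most $n$ is at least $-K\log^2(2+n)$, and differs from it by at most $Kn^{-1/2}$ in $L^2$. Hypercontractivity in chaos orders at most four gives

$$\mathbb P\big(\mathcal E''<-K\log^2(2+n)-1\big)\le Ke^{-n^{1/4}/K}.$$

Thus $\mathbb Ee^{-2\mathcal E''}\le K$. Splitting according to the events in (C.1) and (C.3) yields

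$$\mathbb Ee^{-2\mathcal E}\le e^4\,\mathbb Ee^{-2\mathcal E''}+e^{Kc^2-C^b}+e^{KC^2-C^3}\le K.$$

Finally, $\mathcal E''\to\int{:}p(X){:}$ in $L^2$, so $\mathcal E$ has the same limit in probability. Uniform integrability gives convergence of $e^{-\mathcal E}$ in $L^1(\mathbb P)$, and hence convergence in total variation. □

### C.3 Recovery and correction

In both proofs it suffices to consider subsequences along which the profiles converge as in Theorem 4.2.

*Proof of Theorem 5.2.* In the first case, $O(d)$-equivariance makes $f_\varepsilon$ radial, and hence a gradient. In the second case it is a gradient by construction.

In both cases, $A$ is a positive mixture of tensors $v^{\otimes4}$ whose directions span $\mathbb R^d$. Thus $M$ is positive definite, and (7) supplies the growth and coercivity assumptions of Lemma C.1.

Every decomposition has $\operatorname{tr}M=\int a\cdot v\,d\rho\le\rho(\mathcal D)$, and the positive mixture attains equality. All optimal decompositions are therefore carried by $a=v$. In the first case, averaging (8) over $O(d)$ leaves the limit unchanged and replaces every $\rho_j$ by the same uniform measure. In the second case there is only one node. In either case the limit is

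$$\psi(z)=\int v\,\psi_k(v\cdot z)\,d\rho$$

for a positive measure $\rho$ whose support spans $\mathbb R^d$.

The function $F(y)=\mathbb E\psi_k(Z+y)$ satisfies $F(0)=F'(0)=0$. Since $-\tau_t''=(\delta_t-\delta_{-t})/t$,

$$F''(y)=6e^{-y^2/2}\int\frac{\sinh(y\sqrt s)}{\sqrt s}\,dw(s),$$

where the node $s=0$ is included by continuity. Lemma 4.1 makes this positive for $y>0$. As $F$ is odd, $yF(y)>0$ for $y\ne0$. Hence

$$m\cdot\nabla\overline U(m)=\int(v\cdot m)F(v\cdot m)\,d\rho>0\qquad(m\ne0),$$

and Lemma C.1 applies. □

*Proof of Theorem 5.3.* The added profile is $\Gamma\nabla{:}|z|^{2k+6}{:}_1$, which has Hermite order $2k+5$. Its observed squared norm is $O(C^{-2k-2})=o(\eta)$, so the risk remains $o(\eta)$. The corrected profiles satisfy the growth and coercivity assumptions of Lemma C.1. Their limiting averaged potential is $\overline U(m)+\Gamma|m|^{2k+6}$.

By (7), all limiting uncorrected profiles satisfy the same bound $|\psi|\le K(1+|z|)$. Their averaged potentials have degree-four Taylor polynomial $p$. Uniformly over these limits, $\overline U(m)\ge p(m)-K|m|^5$ on the unit ball, and $\overline U(m)\ge-K(1+|m|^2)$ everywhere. A sufficiently large $\Gamma$ therefore makes every corrected averaged potential positive away from zero. □

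## D THE EXACT DEPTH LAW

*Proof of Theorem 6.1. Intercept bound.* Suppose $P=O(C^{3/L})$. Outside finitely many inputs, the diagonal activation matrices $\Sigma_j$ are locally constant, and

$$f(x)-xf'(x)=b_L+\sum_{j<L}W_L\Sigma_{L-1}\cdots W_{j+1}\Sigma_jb_j.$$

The term containing $b_1$ sums fixed path products over the paths that are active at $x$. Its values lie in an interval containing zero whose length is the sum of the absolute path products. By the usual path-norm estimate (Neyshabur et al., 2015), this length is at most

$$|b_1|\prod_{j\ge2}\|W_j\|_{\mathrm F}\le(P/L)^{L/2}.$$

The other terms are $O((1+P)^{(L-1)/2})=o(C^{3/2})$. Thus $u=\psi-z\psi'$ takes values in an interval containing zero, with some center $e$ and length

$$\ell=(P/L)^{L/2}C^{-3/2}+o(1).$$

Put $a_\varepsilon=\widehat\psi_3/6$. Integration by parts gives $\mathbb Eu(Z)=\widehat\psi_0-\widehat\psi_2$ and $\mathbb E[Zu(Z)]=-6a_\varepsilon$. Consequently,

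$$\mathbb E\Big[|Z|\Big(\frac\ell2+\operatorname{sgn}(Z)\,(u(Z)-e)\Big)\Big]=\frac{\ell}{\sqrt{2\pi}}-6a_\varepsilon. \tag{D.1}$$

The integrand is nonnegative. Applying the same identity to $-f$ gives $\ell\ge6\sqrt{2\pi}|a_\varepsilon|$, and hence

$$P/C^{3/L}\ge\Lambda_L(a_\varepsilon)-o(1). \tag{D.2}$$

*Matching construction.* Fix $t>0$ and consider the profile

$$a\,\big[6g_0(t^2)z-3\tau_t(z)/\phi(t)\big].$$

By (B.2) and Lemma A.1, its prediction has squared distance $O(C^{-2})$ from $aY$. By (B.3),

$$y(z):=z_+/t-\tau_t(z)=(z/t-1)_+-(-z/t-1)_++(-z)_+/t\ge0.$$

Set $s^L=6|a|C^{3/2}/\phi(t)$ and $z=x/\sqrt C$. Use the three first-layer units

$$\tfrac{s}{\sqrt2}(z/t-1)_+,\qquad \tfrac{s}{\sqrt2}(-z/t-1)_+,\qquad sC^{-1/4}(-x)_+,$$

with outgoing weights $s/\sqrt2$, $-s/\sqrt2$ and $sC^{-1/4}/(2t)$. Their weighted sum is $s^2y/2$. It is nonnegative, so it passes through the remaining layers along a single chain with weights $s$. Give the last layer the sign of $a$.

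This realizes $3aC^{3/2}y/\phi(t)$ at cost $(L+o(1))s^2$. The rest of the force combines $x_+$ and $(-x)_+$ with coefficients $O(C)$. Two bias-free chains realize it at cost $O(C^{2/L})$. Hence $P/C^{3/L}\to L(6|a|/\phi(t))^{2/L}$. Letting $t\downarrow0$ slowly, and using (D.2), proves part 1.

*Critical coupling.* Comparison with the zero network gives $P=O(C^{3/L})$, so $a_\varepsilon$ is bounded. Let $E_\varepsilon$ be the observed squared norm of the noncubic Hermite components. Orthogonality and (D.2) give

$$2J_\varepsilon\ge A_0(a_\varepsilon-1)^2+\kappa\Lambda_L(a_\varepsilon)+E_\varepsilon-o(1).$$

The construction bounds $\limsup2\inf J_\varepsilon$ by $\min_a[A_0(a-1)^2+\kappa\Lambda_L(a)]$. Thus $E_\varepsilon\to0$ and every cluster point of $a_\varepsilon$ is a minimizer. This proves part 2.

*Rigidity and equilibrium.* Under the hypotheses of part 3, $C^{-2}=o(\eta_L)$. The construction with $a=1$ gives $\inf J_\varepsilon\le(\Lambda_L(1)/2+o(1))\eta_L$. The given networks therefore have vanishing risk, $a_\varepsilon\to1$ and $\ell\to6\sqrt{2\pi}$.

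By (D.1), $u-e\to-3\sqrt{2\pi}\operatorname{sgn}$ boundedly and in $\gamma$-measure. Since $\mathbb Eu\to0$, we also have $e\to0$. Integrating $(\psi/z)'=-u/z^2$ gives

$$\psi(z)=\beta_\pm z+\int_1^\infty u(zy)\,y^{-2}\,dy\qquad(\pm z>0),$$

where $\beta_\pm$ are the two outer slopes. The integral is uniformly bounded and converges pointwise to $-3\sqrt{2\pi}\operatorname{sgn}z$. Now $\widehat\psi_0\to0$ gives $\beta_+-\beta_-\to0$, and $\widehat\psi_1\to0$ gives $\beta_++\beta_-\to12$.

Thus $\psi\to\psi_0$ in $L^2(\gamma)$, and the growth and coercivity assumptions of Lemma C.1 hold. The proof of Theorem 5.2 shows that the averaged potential of $\psi_0$ is positive away from zero. Lemma C.1 gives convergence of the Gibbs measures. □
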